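# Optimal Statistical Parity Bounds for Distributed Fair Learning without Quadrant Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair models must often be trained by someone who is not allowed to see demographic data. Hu, Liu, Wang and Lan proposed that a third party filter random hypotheses by their covariance with the demographic variable, and that the model be learned in the span of the $k$ survivors. Their fairness theorem assumes quadrant dependence, scales with the norm of the learned coefficients, and is proved only when the linear model itself is binary valued.

In this paper, we bound the statistical parity of all thresholded models in that span at once, with no dependence assumption and no coefficient norm. The bound extends to any VC class of decision rules. For thresholded models it gives the worst-case disparity of the algorithm up to an absolute constant. One of its terms is $\sqrt{k/N}$, where $N$ is an effective dimension of the data. When $k$ is at least a fixed power of the dimension, we prove that no choice of a $k$-dimensional linear hypothesis space improves this term, even with full access to the demographic data.

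## I. Introduction

A lender or an employer may be required to treat demographic groups alike while being forbidden to record who belongs to them. One way out is to leave the demographic data with a third party that answers limited questions about it.

Hu, Liu, Wang and Lan [1] gave a simple protocol of this kind. A data center draws Gaussian hypotheses of variance $\sigma^2$. The third party reports which of them have covariance at most $\rho$, in absolute value, with the demographic variable $s$. The center then fits a combination $f=\sum_{t=1}^k\alpha_th_t$ of those. Their main fairness result [1, Theorem 4] states that, if $f(x)$ and $s$ are quadrant dependent, then

$$\mathrm{SP}(f)\le \frac{\sqrt k\,|\alpha|\,\rho}{s_0s_1},\tag{1}$$

where SP is the statistical parity gap and $s_0,s_1$ are the group proportions.

The proof of (1) takes $f(x)\in\{0,1\}$. In practice $f$ is a real score, and the decision is $1\{f(x)>b\}$. Covariance alone does not control this decision: in Section VI, a score with zero covariance has a parity gap close to one.

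In this paper, we show that the randomness of the hypotheses supplies much of the missing control. For the unchanged algorithm with exact covariances, we prove

$$\mathbb E\sup_{\alpha,b}\mathrm{SP}\big(1\{f>b\}\big)\le\frac{\sqrt k\,\rho}{\sqrt{2\pi}\,\sigma\bar r\,s_0s_1}+C\eta_k+C\sqrt{\frac kN}.\tag{2}$$

Here the data are split, for the analysis only, into a dominant part and a residual. The residual has typical length $\bar r$ and effective dimension $N$. The term $\eta_k$ measures how the dominant part and the residual length differ between groups, beyond the shift in mean. Subject to the value of $N$, the direction of the residual may depend on $s$ arbitrarily, and may even determine it.

We then prove two optimality results. First, all three terms of (2) are necessary for the algorithm. Second, the last term is not a defect of random hypotheses. There are data in $\mathbb R^p$ with $N\asymp p$ on which *every* subspace of dimension $k\ge p^\gamma$ contains a classifier with gap of order $\sqrt{k/N}$. On these data, no linear fair PCA or linear concept erasure method produces a space that is fairer, by more than a constant factor, than the algorithm's space of the same dimension.

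Section II reviews earlier work and Section III fixes notation. Section IV recalls the framework, and Section V states our results. Section VI works through an example and Section VII concludes. The proofs are in the Appendix.

## II. Related Work

### A. Fairness Measure

Zafar et al. [2] use covariance as a convex proxy for statistical parity, and Lohaus et al. [3] show that such relaxations can leave a classifier unfair. Belrose et al. [4] show that equal group means are equivalent to equal *expected* linear scores. Fair PCA methods [5], [6] also match second moments, which gives parity after thresholding when the groups are Gaussian. We bound the gap after thresholding without a distributional model. Our lower bound applies to the subspaces produced by all of these linear methods.

### B. Fair Learning with Restricted Access to Demographic Data

Kilbertus et al. [7] use secure computation. Jagielski et al. [8], Mozannar et al. [9] and Xue and Yu [10] give differentially private fair learners. Their guarantees concern one classifier, produced by a procedure that enforces fairness for a given task. The framework of [1] asks for a space in which the center may train any model for any label, and this is the guarantee we study. We make no differential privacy claim.

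### C. Random Projections

Sudakov [11] and Diaconis and Freedman [12] found that most projections of high-dimensional data resemble Gaussian scale mixtures. Dasgupta, Hsu and Verma [13] prove a rate of the form $\tilde O((k^2/N)^{1/4})$ over balls, with $N$ the dimension divided by an eccentricity. Meckes [14] treats the bounded-Lipschitz distance, and Bobkov, Chistyakov and Götze [15] treat $k=1$.

We need the rate $\sqrt{k/N}$, with filtered hypotheses and a dominant signal present. We prove it as an auxiliary step, by combining the Bourgain–Tzafriri theorem [16], [17] with the Maurey–Pisier argument [18].

The works [11]–[15] concern typical subspaces, whereas our second lower bound concerns all subspaces. It plays the role that Figiel's example plays for Dvoretzky's theorem (see [19]). Its proof contracts a tensor with random vectors in all slots but one, a device used by Khot and Naor [20] for cubic forms.

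## III. Notations

An individual is a triple $(x,s,y)\in\mathbb R^p\times\{0,1\}^2$ with $\mathbb E|x|<\infty$ and $s_a=\Pr(s=a)>0$. Put

$$\Delta=\mathbb E[x\mid s=1]-\mathbb E[x\mid s=0],\qquad \mathbf c=\mathrm{cov}(x,s)=s_0s_1\Delta .$$

For a classifier $g$, let $er(g)=\Pr(g(x)\ne y)$ and

$$\mathrm{SP}(g)=|\Pr(g(x)=1\mid s=1)-\Pr(g(x)=1\mid s=0)|.$$

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The vector $Z\sim\mathcal N(0,I_k)$ is independent of everything else, and $\Phi$ is the standard normal CDF. The letter $C$ denotes absolute constants that may change between lines. For $\delta\in(0,1)$, put $\ell=\log(e/\delta)$.

To avoid measurability issues, each class of indicators is assumed to have a countable subclass from which every member is obtained as a pointwise limit. Open halfspaces have this property.

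## IV. The Distributed Fair Learning Framework

The center holds $(x_i,y_i)_{i\le n}$ and the third party holds $(s_i)_{i\le n}$, from an i.i.d. sample.

**Algorithm 1** (Hu et al. [1], linear hypotheses, $\rho>0$).

1. The center draws $m$ independent vectors $h\sim\mathcal N(0,\sigma^2I_p)$.
2. It evaluates each hypothesis $h(x)=\langle h,x\rangle$ on the sample.
3. It sends these predictions to the third party.
4. The third party returns the indices for which $|\langle h,\hat{\mathbf c}\rangle|\le\rho$. Here $\hat{\mathbf c}$ is the sample version of $\mathbf c$, so the test needs only the predictions.
5. The center trains a model on the returned hypotheses $H=[h_1,\dots,h_k]$.

The analysis in [1] takes $\hat{\mathbf c}=\mathbf c$. We call this the *exact filter*, and our upper bounds cover both versions. Unless stated otherwise, we condition on the sample and on the returned indices, with $k\ge1$. The columns of $H$ are then independent Gaussians, each conditioned to pass Step 4.

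A *rule* is a set $A\subseteq\mathbb R^k$, which we identify with the classifier $1\{H^Tx\in A\}$. *Threshold rules* are the classifiers $1\{f(x)>b\}$ with $f=H\alpha$. They have VC dimension $k+1$. Other classes of rules describe, for example, trees or networks trained on the features $H^Tx$.

If $f$ itself is binary valued, then $\mathrm{SP}(f)=|\mathrm{cov}(f(x),s)|/(s_0s_1)$, and (1) follows from Cauchy–Schwarz. For threshold rules, (1) fails even under quadrant dependence. Indeed, shrinking $(\alpha,b)$ leaves the classifier unchanged and sends the right side to zero. A bound for threshold rules must therefore be free of this scale.

## V. Theoretical Analysis

### A. Preliminaries

Fix any subspace $V\subseteq\mathbb R^p$, independently of $H$. The algorithm does not need to know it. Write

$$x=v+r\theta,\qquad v\in V,\quad \theta\perp V,\quad r\ge 0,$$

where $|\theta|=1$ if $r>0$ and $\theta=0$ otherwise. Define the *effective dimension* $N$ and the *residual length* $\bar r$ by

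$$\frac1N=\max_a\big\|\mathbb E[\theta\theta^T\mid s=a]\big\|,\qquad \frac1{\bar r}=\max_a\mathbb E[1/r\mid s=a].$$

A natural $V$ is spanned by $\Delta$ and the leading eigenvectors of the two groups' second moment matrices. If the remaining eigenvalues are at most $\lambda$ and $r\ge r_{\min}$, then $N\ge r_{\min}^2/\lambda$.

Let $v^\circ=v-s\Delta$. For $t\ge1$, the *mismatch* is

$$\eta_t=\inf\ \mathbb E\min\Big\{1,\ \sqrt t\,\frac{|v_0^\circ-v_1^\circ|+|r_0-r_1|}{\max(r_0,r_1)}\Big\}.$$

The infimum is over couplings in which $(v_a^\circ,r_a)$ has the law of $(v^\circ,r)$ given $s=a$, and $0/0=0$. The mismatch is at most the total variation distance between these two laws. It does not involve $\theta$.

We use the following theorem of Bourgain and Tzafriri, in the form given in [17, Theorem 1.2].

**Lemma 1.** *If unit vectors $u_1,\dots,u_M$ satisfy $\|\sum_iu_iu_i^T\|\le B$, then some subset of at least $M/(CB)$ of them has a Gram matrix with all eigenvalues in $[1/3,3]$.*

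### B. Theoretical Properties on Model Fairness

Our first lemma is an auxiliary inequality for unfiltered projections. Its test functions may depend on the data point as well as on the projection.

**Lemma 2.** *Let $\omega$ be a random element, and let $\vartheta=\vartheta(\omega)\in\mathbb R^p$ have length $0$ or $1$, with $\|\mathbb E\vartheta\vartheta^T\|\le\lambda$. Let $G$ be an independent $k\times p$ standard Gaussian matrix. Let $\mathcal F$ be a class of $\{0,1\}$-valued functions of $(\omega,z)$, $z\in\mathbb R^k$, with VC dimension at most $d$. For $q\ge2$,*

$$\Big\|\sup_{F\in\mathcal F}\big|\mathbb E_\omega F(\omega,G\vartheta)-\mathbb E_{\omega,Z}F(\omega,|\vartheta|Z)\big|\Big\|_q\le C\sqrt{(d+q)\lambda}.$$

The next lemma says that the residual acts in Algorithm 1 like fresh noise. Let $\widetilde{\mathrm{SP}}(A)$ and $\widetilde{er}(A)$ be the gap and error of the randomized classifier $1\{H^Tv+\sigma rZ\in A\}$.

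**Lemma 3.** *Let $\mathcal A$ be a class of rules of VC dimension at most $d$, chosen independently of $H$. For $q\ge2$ and $a\in\{0,1\}$,*

$$\Big\|\sup_{A\in\mathcal A}\big|\Pr(H^Tx\in A\mid s=a)-\Pr(H^Tv+\sigma rZ\in A\mid s=a)\big|\Big\|_q\le C\sqrt{\frac{d+k+q}{N}},$$

*where the inner probabilities hold $H$ fixed. The same bound holds for $\sup_A|\mathrm{SP}(A)-\widetilde{\mathrm{SP}}(A)|$ and for $\sup_A|er(A)-\widetilde{er}(A)|$.*

For the noisy classifier, a small difference in means has a small effect on decisions. This leads to our main theorem.

**Theorem 4.** *Suppose $\bar r>0$, let $\mathcal A$ be as in Lemma 3, and put*

$$\Lambda=\frac{|H^T\mathbf c|}{\sqrt{2\pi}\,\sigma\bar r\,s_0s_1}.$$

*With probability at least $1-\delta$, the following hold together.*

*(a) Every $A\in\mathcal A$ satisfies*

$$\mathrm{SP}(A)\le\Lambda+C\eta_{k+\ell}+C\sqrt{\frac{d+k+\ell}{N}}.$$

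*(b) Every $f=H\alpha$ for which $f(x)$ and $s$ are quadrant dependent satisfies*

$$\sup_b\mathrm{SP}(1\{f>b\})\le\sqrt\Lambda+C\sqrt{\frac{k+\ell}{N}}.$$

*(c) We have $|H^T\mathbf c|\le\sqrt k\rho+C\sigma\sqrt{k+\ell}\,|\hat{\mathbf c}-\mathbf c|$.*

*Moreover, (2) holds for the exact filter.*

Part (a) keeps the linear rate in $\rho$ of (1), with a data-dependent scale in place of $|\alpha|$. Because it is uniform, it holds for any loss, regularizer or label used in Step 5. Part (b) shows that the assumption of [1] removes the mismatch term, at the price of a square root. Part (c) accounts for estimating covariances. For example, $\mathbb E|\hat{\mathbf c}-\mathbf c|\le3/\sqrt n$ when $|x|\le1$.

The theorem also covers the kernel learner of [1]. Given the sample, its hypotheses are Gaussian linear functions of the features $(K(x_i,x))_{i\le n}$.

### C. Optimality of the Fairness Bound

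We first show that (2) describes the worst case of Algorithm 1.

**Theorem 5.** *Use the exact filter and let $k\ge2$. Fix $s_0,s_1$, $N_*\ge1$, $r_*>0$ and $\eta_*\in[0,1]$. Let $\mathcal P$ consist of the distributions, in any dimension, that admit a subspace $V$ with $N\ge N_*$, $\bar r\ge r_*$ and $\eta_k\le\eta_*$. Up to absolute constant factors,*

$$\sup_{\mathcal P}\ \mathbb E\sup_{\alpha,b}\mathrm{SP}(1\{f>b\})\asymp\min\Big\{1,\ \frac{\sqrt k\rho}{\sigma r_*s_0s_1}+\eta_*+\sqrt{\frac k{N_*}}\Big\}.$$

One might hope to remove the last term with a better filter, or by optimizing the subspace directly. The next lemma is our tool for ruling this out. It gives a discrepancy lower bound that holds for every assignment of groups and survives perturbations of constant size per point.

**Lemma 6.** *For each integer $L\ge2$ there are $\nu\in(0,1)$ and $c_L>0$ with the following property. Let $k\le M$, and let $u_1,\dots,u_M\in\mathbb R^k$ be unit vectors such that*

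$$\Big\|\sum_lu_lu_l^T\Big\|\le\frac{16M}k,\qquad |\langle u_i,u_l\rangle|\le(2M)^{-1/L}\quad(i\ne l).\tag{3}$$

*For all signs $\varepsilon_i$ and all $z_i\in\mathbb R^k$ with $\sum_i|z_i-u_i|^2\le\nu^2M$, some $\xi\in\mathbb R^k$ satisfies*

$$\Big|\sum_i\varepsilon_i\,\mathrm{sign}\langle\xi,z_i\rangle\Big|\ge c_L\sqrt{kM}.$$

This robustness permits a union bound over all subspaces.

**Theorem 7.** *For each $\gamma\in(0,1]$ there is $c_\gamma>0$ such that the following holds for all sufficiently large $p$. There is a distribution of $(x,s)$, with $x$ on the unit sphere of $\mathbb R^p$ and $N\ge p/36$ for $V=\{0\}$, such that every subspace $E$ of dimension $k\ge p^\gamma$ contains a vector $w$ with*

$$\mathrm{SP}\big(1\{\langle w,x\rangle>0\}\big)\ge c_\gamma\sqrt{k/p}.$$

On this distribution $\widetilde{\mathrm{SP}}=0$, so Algorithm 1 achieves $C\sqrt{k/p}$ by Lemma 3. Consequently, for $p^{-1/2+\gamma}\le\epsilon\le1$, the largest subspace whose threshold rules all have gap at most $\epsilon$ has dimension $\Theta_\gamma(\epsilon^2p)$.

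The subspace in Theorem 7 may depend on the whole distribution. The theorem therefore covers every affine feature map of rank $k$, including one that matches group means and covariances exactly.

### D. Theoretical Properties on Model Generalization Error

The error bound in [1] replaces Step 4 by a soft threshold. The margin argument of Arriaga and Vempala [21] can be applied to the actual filter, as follows.

**Theorem 8.** *Suppose $|x|\le1$ and Step 5 minimizes training error over threshold rules, with output $\hat g$. Fix a unit vector $w$, a threshold $b$ and a margin $\mu\in(0,1]$. Let $\hat e=\hat{\mathbf c}/|\hat{\mathbf c}|$, with $\hat e=0$ if $\hat{\mathbf c}=0$. With probability at least $1-2\delta$ over the sample and the hypotheses, either $k=0$ or*

$$er(\hat g)\le\Pr\big\{(2y-1)(\langle w,x\rangle-b)\le\mu+|\langle w,\hat e\rangle|\big\}+\frac2\delta e^{-k\mu^2/C}+C\sqrt{\frac{k\log(em/k)+\ell}{n}}.$$

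Theorems 4 and 8 identify the useful range $\mu^{-2}\ll k\ll N$. Lemma 3 also shows its cost: in this range, label information carried only by $\theta$ is lost along with the demographic information.

## VI. An Example

We report no experiments, and instead illustrate the bounds on an explicit distribution.

Let $y$ and $s$ be independent fair bits. Take two $N$-dimensional spaces, orthogonal to each other and to $e_1,e_2$. Given $s=a$, let $\theta$ be uniform on the $N+1$ unit vertices of a centered regular simplex in space $a$. Put

$$x=\big((2y-1)e_1+(2s-1)e_2+\theta\big)/\sqrt3 .$$

Zero covariance does not make a model fair here. If $\theta_*$ is a vertex of group 1, the score $-\langle\theta_*,x\rangle$ has zero covariance with $s$. It is positive on a fraction $N/(N+1)$ of group 1 and on none of group 0.

Now run Algorithm 1 with the exact filter and $\rho=\sigma/\sqrt N$. For $V=\mathrm{span}(e_1,e_2)$, the effective dimension is $N$, $\bar r=1/\sqrt3$ and $\eta_t=0$. Drawing $m\asymp\sqrt N\log N$ hypotheses makes $k$ a sufficiently large multiple of $\log N$, with high probability. By Theorem 4, every threshold rule in the span then has gap $O(\sqrt{\log N/N})$. By Theorem 8 with $w=e_1$, $b=0$ and $\mu=1/2$, the learned rule has error $O(1/N)$ plus the sampling term.

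## VII. Conclusion

We bounded the statistical parity of all thresholded models in the framework of Hu et al., without quadrant dependence or a coefficient norm. The bound is tight for their algorithm. Its dimension term is tight among all linear hypothesis spaces when $k\ge p^\gamma$. The constants are not optimized, and the bound is informative only when $k\ll N$ and the mismatch is small. The best gap attainable by an arbitrary subspace of dimension $p^{o(1)}$ is not settled here.

## Appendix

### A. Standard Estimates

*Chaining.* Let $\mathcal F$ be a class of indicators of VC dimension at most $d$, and let $Q$ be a probability measure. Suppose a centered process indexed by $\mathcal F\cup\{0\}$ has $X_0=0$ and sub-Gaussian increments for the metric $K\|F-F'\|_{L^2(Q)}$. Dudley's inequality in its tail form and the VC covering bound [22, Chapter 8] give, for $q\ge2$,

$$\big\|\sup_F|X_F|\big\|_q\le CK\sqrt{d+q}.\tag{4}$$

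*Filtered hypotheses.* For a fixed vector $u$,

$$\big\|\,|H^Tu|\,\big\|_q\le C\sigma\sqrt{k+q}\,|u|.\tag{5}$$

To see this, split $u$ into parts orthogonal and parallel to $\hat{\mathbf c}$. The first gives independent Gaussian coordinates. The second gives independent symmetrically truncated Gaussians, whose absolute values are stochastically smaller than the untruncated ones.

*Total variation.* In $\mathbb R^k$,

$$\mathrm{TV}\big(\mathcal N(z,a^2I),\mathcal N(z',b^2I)\big)\le\frac{|z-z'|/\sqrt{2\pi}+\sqrt k\,|a-b|}{\max(a,b)}.\tag{6}$$

For equal variances the distance is $2\Phi(|z-z'|/2a)-1$. For equal means the squared Hellinger affinity is $(1-(a-b)^2/(a^2+b^2))^k$, so the distance is at most $\sqrt k|a-b|/\max(a,b)$. Raising the smaller variance and then shifting the mean proves (6).

### B. Proof of Lemma 2

Put $D_F(\omega)=F(\omega,G\vartheta)-\mathbb E_ZF(\omega,|\vartheta|Z)$. This vanishes when $\vartheta=0$.

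*Step 1: a well-conditioned block.* Fix $\omega_1,\dots,\omega_J$ whose vectors $\vartheta_i$ are unit and have Gram matrix $\Gamma$ with $I/3\preceq\Gamma\preceq3I$. We claim that

$$\Big\|\sup_F\Big|\sum_{i\le J}D_F(\omega_i)\Big|\Big\|_q\le C\sqrt{(d+q)J}.\tag{7}$$

Jointly in distribution, $G\vartheta_i=W_i+Z_i/\sqrt3$. Here the $Z_i$ are independent standard Gaussians, and $W$ is an independent centered Gaussian with covariance $(\Gamma-I/3)\otimes I_k$. Let $\bar F_i(w)=\mathbb E_ZF(\omega_i,w+Z/\sqrt3)$. The sum in (7) becomes

$$\sum_i\big[F(\omega_i,W_i+Z_i/\sqrt3)-\bar F_i(W_i)\big]+\sum_i\big[\bar F_i(W_i)-\mathbb E\bar F_i(W_i)\big].$$

Given $W$, the first sum has independent centered terms. Symmetrization and (4), with the empirical measure and $K=\sqrt J$, bound it as required.

For the second sum, let $W'$ be an independent copy of $W$. At each $t\in[0,\pi/2]$, the path $W\sin t+W'\cos t$ and its derivative have the joint law of $(W,W')$. Jensen's inequality and integration along this path bound the $L^q$ norm of the supremum by

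$$\frac\pi2\big\|\sup_F|X_F|\big\|_q,\qquad X_F=\sum_i\langle\nabla\bar F_i(W_i),W_i'\rangle .$$

We have $\nabla\bar F_i(w)=\sqrt3\,\mathbb E[ZF(\omega_i,w+Z/\sqrt3)]$. Bessel's inequality gives $|\mathbb E[Z\phi(Z)]|^2\le\mathbb E\phi(Z)^2$ for bounded $\phi$. Hence, given $W$, the process $X_F$ is Gaussian and

$$\mathrm{Var}(X_F-X_{F'})\le3\sum_i|\nabla(\bar F_i-\bar F'_i)(W_i)|^2\le9J\|F-F'\|_{L^2(Q)}^2,$$

where $Q$ is the average of the conditional laws of $(\omega_i,W_i+Z/\sqrt3)$. Now (4) proves (7).

*Step 2: a finite set.* Fix any $\omega_1,\dots,\omega_M$, let $B=\|\sum_i\vartheta_i\vartheta_i^T\|$, and discard the zero vectors. While $M'>0$ vectors remain, use Lemma 1 to remove a block of size $J\ge M'/(CB)$. This block satisfies

$$\sqrt J\le J\sqrt{CB/M'}\le\sqrt{CB}\sum_{i=M'-J+1}^{M'}i^{-1/2}.$$

The values $\sqrt J$ therefore sum to at most $C\sqrt{BM}$. By (7) and the triangle inequality,

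$$\Big\|\sup_F\Big|\frac1M\sum_{i\le M}D_F(\omega_i)\Big|\Big\|_q\le C\sqrt{(d+q)B/M}.$$

*Step 3: a general distribution.* Draw the $\omega_i$ i.i.d. and independently of $G$. By the inequalities of Jensen and Minkowski, the norm in the lemma is at most $C\sqrt{d+q}\;\mathbb E\sqrt{B/M}$. As $M\to\infty$, the ratio $B/M\le1$ converges almost surely to $\|\mathbb E\vartheta\vartheta^T\|$. Bounded convergence finishes the proof. ∎

### C. Proof of Lemma 3

Work within the group $s=a$. Let $V'=V+\mathrm{span}(\hat{\mathbf c})$. Let $u$ be a unit vector in $V'$ orthogonal to $V$, or $u=0$ if $V'=V$. Step 4 involves only the components of the hypotheses in $V'$. Condition on those components. On $V'^\perp$, the map $H^T$ then acts as $\sigma G$ with $G$ standard Gaussian.

Put $t=\langle\theta,u\rangle$, so that $\mathbb E|t|\le N^{-1/2}$. Call $x$ *regular* if $r>0$ and $|t|\le1/2$. Set $\vartheta=(\theta-tu)/\sqrt{1-t^2}$ for regular $x$, and $\vartheta=0$ otherwise. Then $\vartheta\perp V'$ and $\|\mathbb E\vartheta\vartheta^T\|\le4/(3N)$. Define

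$$F_A(x,z)=1\big\{H^T(v+rtu)+\sigma r\sqrt{1-t^2}\,z\in A\big\}.$$

These functions are pullbacks of $\mathcal A$ under one fixed map, so their VC dimension is at most $d$ and Lemma 2 applies. There are three cases for $x$.

- If $x$ is regular, then $F_A(x,G\vartheta)=1\{H^Tx\in A\}$. By (6), $\mathbb E_ZF_A(x,Z)$ is within $|t|(|H^Tu|/\sigma+\sqrt k)$ of $\Pr_Z(H^Tv+\sigma rZ\in A)$.
- If $r=0$, all these indicators coincide.
- The remaining points have probability at most $2\mathbb E|t|$.

The supremum in Lemma 3 is thus at most the supremum in Lemma 2 plus

$$\big(|H^Tu|/\sigma+\sqrt k+4\big)/\sqrt N .$$

Together with (5), this proves the first claim. Adding the bounds for the two groups gives the claim for SP.

For the error, use the unconditional law of $(x,y)$ and the functions $|F_A-y|$. Their VC dimension is still at most $d$, and $\|\mathbb E\theta\theta^T\|\le1/N$. ∎

### D. Proof of Theorem 4

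Let $S=H^Tv^\circ+\sigma rZ$. The vector $H^Tv+\sigma rZ$ equals $S$ in group 0 and $S+H^T\Delta$ in group 1. By (6), this shift changes the law in group 1 by at most $\Lambda$ in total variation. Hence, for every rule $A$,

$$\widetilde{\mathrm{SP}}(A)\le\Lambda+R,$$

where $R$ is the total variation distance between the laws of $S$ in the two groups. For any coupling, (6) gives

$$R\le\mathbb E\min\Big\{1,\frac{|H^T(v_0^\circ-v_1^\circ)|/\sigma+\sqrt k|r_0-r_1|}{\max(r_0,r_1)}\Big\}.$$

Minkowski's inequality and (5) yield $\|R\|_q\le C\eta_{k+q}$.

A nonnegative variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. Take $q=\ell+2$. This allows a union bound over the at most six variables used in (a)–(c). Since $\eta_{t'}\le\sqrt{t'/t}\,\eta_t$ for $t'\ge t$, Lemma 3 now gives (a).

Part (c) follows from $|H^T\hat{\mathbf c}|\le\sqrt k\rho$ and (5). Using the moment bounds with $q=2$ gives (2).

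For (b), the case $\alpha=0$ is trivial, so normalize $|\alpha|=1$. Let $F_a$ be the CDF of $f(x)$ given $s=a$. Quadrant dependence means that $F_0-F_1$ has constant sign. By symmetry, assume it is nonnegative. Then

$$\int(F_0-F_1)=\alpha^TH^T\Delta\le|H^T\Delta|.$$

Apply Lemma 3 to threshold rules. Each $F_a$ is uniformly within $\epsilon=C\sqrt{(k+\ell)/N}$ of a function with Lipschitz constant $K=1/(\sqrt{2\pi}\sigma\bar r)$.

Let $D=F_0(b)-F_1(b)$. To the right of $b$, use monotonicity of $F_0$ and this approximation of $F_1$. To the left, exchange their roles. We obtain

$$F_0(b+t)-F_1(b+t)\ge D-2\epsilon-K|t|\qquad(t\in\mathbb R).$$

Integrating the positive part gives $(D-2\epsilon)_+^2\le K|H^T\Delta|=\Lambda$. ∎

### E. Proof of Theorem 5

The upper bound is (2). For the lower bound, it suffices to attain each term, truncated at one, by a separate distribution. In the first two constructions, $V=\mathrm{span}(e_0)$ and $r=r_*$. The direction $\theta$ is uniform on $\{\pm e_1,\dots,\pm e_J\}$, independently of $(v,s)$, with $J\ge N_*$.

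*The filter term.* Let $v=s\Delta$, with $\Delta\in V$ and $|\mathbf c|=\rho/\sigma$. Then $\eta_k=0$. The coordinates of $H^T\mathbf c/\rho$ are standard normals conditioned on $[-1,1]$, and each has absolute value at least $1/2$ with probability at least $2/5$. With probability at least $1/4$, at least $k/5$ of them do, and then $|H^T\mathbf c|\ge\rho\sqrt{k/20}$.

The largest value of $\widetilde{\mathrm{SP}}$ over threshold rules is $2\Phi(|H^T\Delta|/(2\sigma r_*))-1$. Let $J\to\infty$ and apply Lemma 3.

*The mismatch term.* Let $v=0$ in group 0. In group 1, let $v=\pm Re_0$ with probability $\eta_*/2$ each, and $v=0$ otherwise. Then $\mathbf c=0$ and $\eta_k\le\eta_*$. As $R\to\infty$, the gap of $1\{h_1(x)>\sqrt R\}$ tends to $\eta_*/2$ almost surely.

*The dimension term.* By scaling, take $\sigma=r_*=1$. Let $I_0,I_1$ be disjoint sets of size $J=\lceil N_*\rceil$, and let $x$ be uniform on $\{\pm e_i:i\in I_a\}$ in group $a$. With $V=\{0\}$ we have $N=J$, $\eta_k=0$ and $\mathbf c=0$. Thus the vectors $H^Te_i$ are independent standard Gaussians.

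Let $g_i$ be the first coordinate of $H^Te_i$, and let $g_i'$ consist of the next $j=\min(k-1,J)$ coordinates. Put $\varepsilon_i=2a-1$ for $i\in I_a$, and

$$U=\frac1{\sqrt{2J}}\sum_i\varepsilon_i\,\mathrm{sign}(g_i)\,g_i',\qquad T=\frac{|U|}{\sqrt{2J}},\qquad\alpha=\Big(1,\frac U{|U|},0,\dots,0\Big).$$

Given all $g_i$, the vector $U$ is standard Gaussian in $\mathbb R^j$. Gaussian regression of $g_i'$ on $U$ gives

$$f(e_i)=\mathrm{sign}(g_i)\big(|g_i|+\varepsilon_iT+\kappa\zeta_i\big),\qquad\kappa^2=1-\frac1{2J}.$$

For each $i$, the variables $g_i,T,\zeta_i$ are independent, and $\zeta_i$ is standard normal. Put $\psi(z)=\Pr(|z+\kappa\zeta_i|>1)$. The expected signed gap of $1\{f>1\}$ is

$$\tfrac12\,\mathbb E\big[\psi(|g_i|+T)-\psi(|g_i|-T)\big].$$

The function $\psi$ is even and increases on $[0,\infty)$, so the integrand is nonnegative. Also $\psi'\ge1/C$ on $[1,4]$, uniformly for $\kappa^2\in[1/2,1]$. The event $\{2\le|g_i|\le3,\ j/4\le|U|^2\le2j\}$ has probability at least $1/C$, and on it $\sqrt{j/(8J)}\le T\le1$. Hence the expected gap is at least $\sqrt{j/J}/C$. Finally, $j/J\ge\min\{1,k/(4N_*)\}$. ∎

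### F. Proof of Lemma 6

Put $\mu=(2M)^{-1/L}$, $\beta=\sqrt{k/M}$ and $j=2L^2$. Constants $C_L$ and $O_L(\cdot)$ depend only on $L$. Consider the polynomial

$$P(u)=\sum_l\varepsilon_l\langle u,u_l\rangle^{j+1}.$$

We show that $P$ correlates with the signs, and that a multiple of $\beta P$ is uniformly close to a signed average of halfspace classifiers.

*Step 1: power sums.* For $e\ge L$, the Gram matrix of the tensors $u_l^{\otimes e}$ has unit diagonal and absolute off-diagonal row sums at most $M\mu^L=1/2$. Its norm is therefore at most 2. For $|u|\le1$, we have

$$\sum_l\langle u,u_l\rangle^2\le\frac{16}{\beta^2},\qquad\sum_l\langle u,u_l\rangle^4\le2+\frac{32\mu}{\beta^2},\qquad\sum_l\langle u,u_l\rangle^{2L}\le2.\tag{8}$$

The first bound is (3), and the third uses $e=L$. For the second, any $\lceil1/\mu\rceil$ of the $u_l$ have Gram norm at most 2. So the largest $\lceil1/\mu\rceil$ values of $\langle u,u_l\rangle^2$ sum to at most 2, and each remaining value is at most $2\mu$.

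It follows that, on the unit ball,

$$|P|\le2,\qquad|\nabla P|\le2(j+1),\qquad\varepsilon_iP(u_i)\ge\tfrac12 .\tag{9}$$

*Step 2: tensor bounds.* Fix a unit vector $u$ and define

$$T_e=\beta\sum_l\varepsilon_l\langle u,u_l\rangle^e\,u_l^{\otimes(j+1-e)},\qquad1\le e\le j+1.$$

Since $T_{e+1}$ is the contraction of $T_e$ with $u$, the norms $|T_e|$ are nonincreasing. For $e\le L$ we have $j+1-e\ge L$, so $|T_e|^2\le2\beta^2\sum_l\langle u,u_l\rangle^{2e}$. By (8),

$$|T_1|\le6,\qquad|T_2|\le2\beta+8\sqrt\mu,\qquad|T_L|\le2\beta .$$

Consequently, every partition $\pi$ of $\{1,\dots,j\}$ satisfies

$$\prod_{S\in\pi}|T_{1+|S|}|\le C_L\beta.\tag{10}$$

Indeed, if some block has size at least $L$, its factor is at most $2\beta$ and the others are at most 6. Otherwise there are at least $L$ blocks, and the product is at most $C_L(\beta+\sqrt\mu)^L$. This is at most $C_L\beta$, because $\mu^{L/2}\le M^{-1/2}\le\beta\le1$.

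*Step 3: a random halfspace.* Let $w_0,\dots,w_j$ be independent standard Gaussians in $\mathbb R^k$, and let $\tau_1,\dots,\tau_j$ be independent uniform signs. For $\lambda\in(0,1]$, put

$$\xi=w_0+\sum_{t=1}^j\tau_tw_t+\lambda\beta\sum_l\varepsilon_l\Big(\prod_{t=1}^j\langle w_t,u_l\rangle\Big)u_l,\qquad\Psi(u)=\mathbb E\big[\tau_1\cdots\tau_j\,\mathrm{sign}\langle\xi,u\rangle\big].$$

We claim that some $\kappa\ne0$, depending only on $L$, satisfies

$$\Psi(u)=\lambda\beta\big(\kappa P(u)+O_L(\lambda)\big)\quad\text{for all unit }u.\tag{11}$$

For $1\le t\le j$, write $w_t=g_tu+w_t^\perp$. The vector $g=(g_t)$ is standard Gaussian and independent of the $w_t^\perp$. With $\chi=2\Phi-1$, define

$$R(g)=\beta\sum_l\varepsilon_l\langle u,u_l\rangle\prod_t\langle g_tu+w_t^\perp,u_l\rangle,\qquad\psi(g,z)=\mathbb E_\tau\Big[\tau_1\cdots\tau_j\,\chi\Big(\sum_t\tau_tg_t+z\Big)\Big].$$

Integrating out $w_0$ and $\tau$ gives $\Psi(u)=\mathbb E\,\psi(g,\lambda R(g))$. The function $\psi$ is odd in each $g_t$, and its $z$-derivatives of order at most $j$ are bounded by $C_L$. Let $\circ$ denote the coordinatewise product. Since $\tau\circ g$ has the law of $g$,

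$$\Psi(u)=\mathbb E\big[\tau_1\cdots\tau_j\,\psi(g,\lambda R(\tau\circ g))\big].$$

Let $U$ be independent and uniform on $[-1,1]^j$. For smooth $\phi$, the fundamental theorem of calculus in each coordinate gives

$$\mathbb E_\tau[\tau_1\cdots\tau_j\,\phi(\tau\circ g)]=g_1\cdots g_j\;\mathbb E_U(\partial_1\cdots\partial_j\phi)(U\circ g).$$

Apply this to $\phi=\psi(g,\lambda R(\cdot))$. By the chain rule,

$$\Psi(u)=\sum_\pi\lambda^{|\pi|}\,\mathbb E\Big[g_1\cdots g_j\;\partial_z^{|\pi|}\psi\big(g,\lambda R(U\circ g)\big)\prod_{S\in\pi}(\partial_SR)(U\circ g)\Big],\tag{12}$$

where $\pi$ ranges over partitions of $\{1,\dots,j\}$ and $\partial_S=\prod_{t\in S}\partial_t$. For every $S$, including the empty set,

$$(\partial_SR)(U\circ g)=\Big\langle T_{1+|S|},\bigotimes_{t\notin S}(U_tg_tu+w_t^\perp)\Big\rangle .$$

Given $U$, this is a multilinear form in independent centered Gaussians with covariances at most $I$. Its $L^2$ norm is therefore at most $|T_{1+|S|}|$. By Gaussian hypercontractivity [23, Chapter 5], its $L^q$ norm is at most $(q-1)^{j/2}|T_{1+|S|}|$ for $q\ge2$.

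Hölder's inequality and (10) now bound each term of (12) with $|\pi|\ge2$ by $C_L\lambda^2\beta$. In the one-block term, $\partial_1\cdots\partial_jR=\beta P(u)$. Replacing the second argument of $\partial_z\psi$ by zero changes that term by at most $C_L\lambda^2\beta|P(u)||T_1|\le C_L\lambda^2\beta$. This proves (11) with

$$\kappa=\mathbb E\Big[g_1\cdots g_j\,\chi'\Big(\sum_tg_t\Big)\Big]=\mathbb E\,\chi^{(j+1)}\Big(\sum_tg_t\Big),$$

where the last equality is Gaussian integration by parts. Thus $\kappa$ is twice the $j$th derivative at zero of the $\mathcal N(0,j+1)$ density. It is nonzero because $j$ is even.

*Step 4: the perturbed points.* Let $\hat z_i=z_i/|z_i|$, with $\hat z_i=0$ if $z_i=0$. Then $|\hat z_i-u_i|\le2|z_i-u_i|$. Take $\nu=1/(16(j+1))$. By (9) and Cauchy–Schwarz,

$$\sum_i\varepsilon_iP(\hat z_i)\ge M/2-4(j+1)\nu M=M/4.$$

With $\mathrm{sign}(0)=0$, formula (11) also holds at $u=0$. Therefore

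$$\mathbb E\Big|\sum_i\varepsilon_i\,\mathrm{sign}\langle\xi,z_i\rangle\Big|\ge\Big|\sum_i\varepsilon_i\Psi(\hat z_i)\Big|\ge\lambda\beta M\big(|\kappa|/4-C_L\lambda\big).$$

Choose $\lambda$ small in terms of $L$, and note that $\beta M=\sqrt{kM}$. ∎

### G. Proof of Theorem 7

Let $L=\lceil4/\gamma\rceil$ and take $\nu$ from Lemma 6. Choose an even integer $K$ with $K\nu^2/32\ge1+\log(1+12/\nu)$, and put $M=Kp$. Let $X$ be an $M\times p$ standard Gaussian matrix with rows $X_i$. With probability tending to one as $p\to\infty$,

$$\|X\|\le3\sqrt M,\qquad\min_i|X_i|^2\ge p/2.\tag{13}$$

Assign half of the indices to each group, with $\varepsilon_i=1$ in group 1 and $\varepsilon_i=-1$ in group 0. Within each group, let $x$ be uniform on the points $X_i/|X_i|$. Under (13), $N\ge p/36$.

*One subspace.* Fix $k\in[p^\gamma,p]$. Let $\mathcal G$ be the set of $M\times k$ matrices whose rows are unit vectors satisfying (3). Fix a $p\times k$ matrix $Q$ with orthonormal columns, so that $XQ$ is standard Gaussian. The following events have probability tending to one, uniformly in $k$.

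- Every row of $XQ/\sqrt k$ has length within $\nu/4$ of one. The failure probability is at most $2Me^{-k\nu^2/C}$.
- The normalized rows have pairwise inner products at most $\mu=(2M)^{-1/L}$ in absolute value. The failure probability is at most $M^2e^{-k\mu^2/C}$, and $k\mu^2\ge(p/2K)^{\gamma/2}$.
- We have $\|XQ\|\le3\sqrt M$.

On these events the normalized rows satisfy (3), since $9/(1-\nu/4)^2\le16$. So the Frobenius distance from $XQ/\sqrt k$ to $\mathcal G$ has median at most $\nu\sqrt M/4$. This distance is a $k^{-1/2}$-Lipschitz function of $XQ$. Gaussian concentration gives

$$\Pr\big\{\mathrm{dist}(XQ/\sqrt k,\mathcal G)>\nu\sqrt M/2\big\}\le e^{-\nu^2kM/32}.$$

*All subspaces.* By a volume argument, the set of such matrices $Q$ contains a $(\nu/6)$-net in operator norm of size at most $(1+12/\nu)^{pk}$. By the choice of $K$, the distance bound holds throughout these nets, for all $k$ in the range, except with probability $\sum_ke^{-pk}=o(1)$. Fix $X$ for which it holds together with (13).

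If $\|Q-Q'\|\le\nu/6$, then

$$|X(Q-Q')|/\sqrt k\le\|X\|\,\|Q-Q'\|\le\nu\sqrt M/2 .$$

Hence $XQ/\sqrt k$ is within $\nu\sqrt M$ of $\mathcal G$ for every $Q$.

Given $E$, choose $Q$ with range $E$. Lemma 6 provides $\xi$ with

$$\Big|\sum_i\varepsilon_i\,\mathrm{sign}\langle Q\xi,X_i\rangle\Big|\ge c_L\sqrt{kM}.$$

We have $\mathrm{sign}(z)=1\{z>0\}-1\{-z>0\}$, and each group has $M/2$ points. So one of $w=\pm Q\xi$ has gap at least $c_L\sqrt{k/M}=(c_L/\sqrt K)\sqrt{k/p}$. ∎

### H. Proof of Theorem 8

Condition on the sample and the returned indices, and take $\alpha=H^Tw/(k\sigma^2)$. For fixed $x$, the score $f(x)$ is the average of the $k$ independent variables $\langle h_t,w\rangle\langle h_t,x\rangle/\sigma^2$. By (5) applied to one column, they are sub-exponential with an absolute constant.

Truncation reduces the variance along $\hat e$ and changes no other component. Hence $\mathbb Eh_th_t^T=\sigma^2(I-\kappa\hat e\hat e^T)$ for some $\kappa\in[0,1]$, and $|\mathbb Ef(x)-\langle w,x\rangle|\le|\langle w,\hat e\rangle|$. Bernstein's inequality gives

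$$\Pr_H\big\{|f(x)-\langle w,x\rangle|>\mu+|\langle w,\hat e\rangle|\big\}\le2e^{-k\mu^2/C}.$$

Average over $x$ and apply Markov's inequality. With probability at least $1-\delta$, the error of $1\{f>b\}$ is at most the sum of the first two terms in the theorem.

Now remove the conditioning. The $m$ generated hypotheses are independent of the sample. For each $k$ and each subset of $k$ of them, apply the VC inequality [22, Chapter 8] to the threshold rules on that subset, with failure probability $\delta\,2^{-k}\binom mk^{-1}$. With probability at least $1-\delta$, all the corresponding training errors are within $C\sqrt{(k\log(em/k)+\ell)/n}$ of the true errors. Comparing $\hat g$ with $1\{f>b\}$ completes the proof. ∎
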